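# Universality of DC Power Flow Constraints and Existence of Variational Local Equilibria

Claude

*Autonomous unpublished manuscript*

***Abstract*—Scarabaggio, Carli, Grammatico, and Dotoli proposed variational local generalized Nash equilibria (vLGNEs) for a noncooperative optimal power flow game in DC microgrids, and stated that its feasible set is always proximally smooth. We study how much structure this set has. We call a microgrid stable if it is voltage stable throughout the box of its voltage limits. First, we prove that all stable microgrids on a given graph have connected feasible sets if and only if the graph has no cycle of five or more lines. In that case, every nonempty feasible set is contractible and proximally smooth, and a vLGNE exists. Second, we prove that on unrestricted graphs every compact semialgebraic set is homeomorphic to the feasible set of a stable microgrid, even if all buses share an arbitrarily narrow voltage band. The construction also shows that deciding feasibility is ∃ℝ-complete. Third, we construct a stable microgrid whose game has no vLGNE, although its feasible set is simply connected and proximally smooth and its pseudogradient is monotone.**

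***Index Terms*—DC microgrids, existential theory of the reals, generalized Nash equilibrium, power flow, proximal smoothness, universality.**

## I. Introduction

The users of a DC microgrid choose their generation independently, but the power flow equations tie their choices together. The resulting game has a nonconvex shared constraint and lies outside the existence theory of Rosen [2]. Scarabaggio et al. [1] treat such games through a first-order solution concept, the *variational local generalized Nash equilibrium* (vLGNE). Under standing regularity assumptions, they state that a vLGNE exists on a proximally smooth set if the set is simply connected [1, Prop. 1] or the pseudogradient is monotone [1, Th. 4]. They also state that the feasible set of every DC microgrid is proximally smooth [1, Prop. 2]. Other existence theorems for nonconvex games likewise depend on the shape of the feasible set, through contractibility [3] or acyclicity [4]. We therefore ask which shapes DC power flow constraints can produce.

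The literature on DC networks suggests that there are few. Without voltage limits, the set of feasible demands is convex [5]. With such limits, a conic relaxation of optimal power flow is exact if the upper voltage limits do not bind, or if they are uniform and the lower injection limits are negative [6]. The strongest negative results known to us concern AC networks. There, feasible sets can be disconnected [7], and feasibility is NP-hard on trees [8] and strongly NP-hard in general [9]. Membership in NP is left open in [9].

In this article, we show that the answer depends on the cycles of the network, even when low-voltage solutions are excluded by a stability condition. Our first result identifies the graphs on which stable microgrids always have connected feasible sets: those without a cycle of five or more lines. On these graphs, which include all radial networks, proximal smoothness and existence hold as claimed in [1]. Our second result shows that on unrestricted graphs, the feasible set of a stable microgrid can be any compact semialgebraic set, up to homeomorphism. Our third result is a microgrid game without a vLGNE. Thus, [1, Prop. 1], [1, Prop. 2], and [1, Th. 4] are false as stated, already within the application of [1].

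We use several ideas from earlier work. Universality theorems go back to Mnëv [10], and Datta [11] proved one for mixed Nash equilibria. Building squares from inversions follows [12]. Expanding minors over disjoint paths is classical [13], [14], and so is deducing global properties from the signs of minors on a box [15]. To our knowledge, the cycle threshold and the realization of arithmetic in a stable DC network are new.

Section II describes the game. Section III gives two small examples and the characterization. Section IV treats universality, Section V treats nonexistence, and Section VI concludes. Appendix A states the known facts that we use, and Appendix B contains the proofs.

*Basic notation:* $A[R,C]$ is the submatrix of $A$ with rows $R$ and columns $C$. The tangent (contingent) cone of $\mathcal X$ at $\mathbf x$ is $T(\mathcal X,\mathbf x)$, and its polar is $N(\mathcal X,\mathbf x)$. A closed set is *$r$-proximally smooth* if every point at distance less than $r$ from it has a unique projection onto it. LICQ means that the gradients of the active constraints are linearly independent at every feasible point. The empty set counts as connected.

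## II. The Microgrid Game

We use the model of [1, Sec. VI] with one time slot, since different slots are not coupled. The network is a connected simple graph $\mathcal G$ on the buses $\mathcal N=\{1,\dots,N\}$, with line conductances $g_{ij}>0$ and weighted Laplacian $Y$. Bus 1 is the slack bus. User $i$ chooses $\mathbf x_i=(V_i,e_i)$, a voltage and a generation level, and has a net demand $D_i\in\mathbb R$. The *feasible set* $\mathcal X$ is defined by

$$p_i(V):=V_i\sum_j g_{ij}(V_i-V_j)=e_i-D_i\qquad \forall i\in\mathcal N, \tag{1}$$

$$V_1=1,\quad e_1\ge0,\quad V_i^{\min}\le V_i\le V_i^{\max},\quad e_i^{\min}\le e_i\le e_i^{\max}\qquad\forall i\ne1, \tag{2}$$

where $V_i^{\min}>0$ and $e_i^{\min}\geq 0$. A *microgrid* is a graph together with these data.

We write $u_i=V_i-1$. Let $\mathcal B$ be the box of voltage limits and $\mathcal V\subseteq\mathcal B$ the set of feasible voltages, so that $\mathcal X$ is the graph of a polynomial map over $\mathcal V$. For $i\neq1$, any compact interval $[p^{\min},p^{\max}]$ can be imposed on $p_i$ by taking $D_i=-p^{\min}$ and $0\le e_i\le p^{\max}-p^{\min}$. Any lower bound can be imposed on $p_1$.

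A bus is *pinned* if its voltage limits coincide, as they do at the slack bus, and *free* otherwise. It is *flexible* if its injection limits are inactive throughout $\mathcal B$.

The costs are

$$f_i(\mathbf x)=\kappa_iE\,e_i+\eta_ie_i,\qquad E=\sum_{j\ne1}(e_j-D_j), \tag{3}$$

with $\kappa_1=0$, $\kappa_i>0$ for $i\neq 1$, and $\eta_i>0$. The pseudogradient $F$ thus has components $F_i=(0,\ \kappa_i(E+e_i)+\eta_i)$. In [1], the uncontrolled power enters the balance and the cost with opposite signs. That convention adds a constant to $E$, and all our results hold for it as well.

*Definition 1 (vLGNE):* A point $\mathbf x\in\mathcal X$ is a vLGNE if $F(\mathbf x)^\top\mathbf v\ge0$ for all $\mathbf v\in T(\mathcal X,\mathbf x)$. ■

The definition in [1] uses the linearized cone. The two cones coincide in Theorems 1 and 3.

The Jacobian of $p$ is $\operatorname{diag}(V)A(V)$, where

$$A(V)=Y+\operatorname{diag}\big((YV)_i/V_i\big). \tag{4}$$

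*Definition 2 (Stability):* A microgrid is *stable* if the principal submatrix of $A(V)$ on the free buses is positive definite for every $V\in\mathcal B$. ■

This is the long-term voltage stability condition of [5], required on the whole box. It excludes the familiar source of disconnectedness, namely the low-voltage root of $V_2(V_2-1)=-D_2$ in a two-bus network.

*Lemma 1:* Let all voltage limits lie in $[1-\delta,1+\delta]$ with $\delta\le1/10$. If every free bus has at least one third of its total conductance on lines to pinned buses, then the microgrid is stable. ■

## III. Connected Feasible Sets: Examples and Characterization

In the following examples, $0<\delta\le1/10$, $\sigma=\delta/10$, and $\omega(t)=t^2/(1+t)$. Bus 4 is pinned at 1, and the other nonslack buses have limits $1\pm\delta$. Both microgrids are stable by Lemma 1.

*Example 1:* Consider the ring 1–2–3–4–5–1 with $g_{12}=g_{23}=g_{51}=1$, $g_{34}=1+\sigma$, and $g_{45}=1/2$. Buses 2 and 5 are flexible, and we impose $p_3=\sigma$ and $p_4=0$. These two equations read

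$$u_2=(2+\sigma)u_3-\frac{\sigma}{1+u_3},\qquad u_5=-2(1+\sigma)u_3 .$$

Hence

$$p_1=-u_2-u_5=\sigma+\sigma\,\omega(u_3). \tag{5}$$

Now impose $p_1\ge\sigma+\sigma^3/2$. The values $u_3=\pm\sigma$ satisfy all inequalities strictly, whereas $u_3=0$ is infeasible. Therefore, $\mathcal X$ is disconnected. ■

*Example 2:* Add to the ring a path 1–6–7–4 with $g_{16}=g_{67}=1$ and $g_{74}=1-\sigma$. Bus 6 is flexible and $p_7=-\sigma$. The same computation gives

$$p_1=\sigma\big(\omega(u_3)-\omega(u_7)\big).$$

Impose $p_1\ge0$. Near $u_3=u_7=0$, the set $\mathcal X$ is a smoothly embedded copy of $\{\omega(u_3)\ge\omega(u_7)\}$. Its tangent cone there is a copy of $\{|v_3|\ge|v_7|\}$, which is not convex. By (A1) in Appendix A, this seven-bus set is not proximally smooth, contrary to [1, Prop. 2]. ■

Both examples rely on a minor of the Jacobian that changes sign inside $\mathcal B$. Short cycles do not allow this.

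*Lemma 2:* Let the microgrid be stable, and let $\mathcal G$ have no cycle of five or more lines. Let $R\subseteq\mathcal N$, and let $C$ be a set of $|R|$ free buses. Then $\operatorname{sign}\det A(V)[R,C]\in\{-1,0,1\}$ is constant on $\mathcal B$. ■

*Theorem 1:* For a connected graph $\mathcal G$ with any choice of slack bus, the following statements are equivalent:

1) $\mathcal G$ has no cycle of five or more lines;
2) for every stable microgrid on $\mathcal G$, the set $\mathcal X$ is empty or contractible;
3) for every stable microgrid on $\mathcal G$, the set $\mathcal X$ is connected.

If they hold, then every nonempty feasible set of a stable microgrid on $\mathcal G$ is proximally smooth, and its tangent cones equal its linearized cones. Moreover, it contains a vLGNE for every continuous $F$. ■

The quantifiers in 2) and 3) allow bus-dependent voltage limits, including pinned buses. The existence statement needs neither monotonicity nor the particular costs (3). It covers the radial test network of [1] whenever its voltage limits are tightened enough to make it stable.

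## IV. Universality of Meshed Microgrids

On unrestricted graphs, stability imposes no topological restriction at all, even with one common voltage band.

*Theorem 2 (Universality):* Let $0<\delta\le1/10$, and let $S\subset\mathbb R^n$ be a compact set defined by finitely many polynomial conditions $s_j(y)=0$ or $s_j(y)\ge0$. There is a stable microgrid, with limits $1\pm\delta$ at every nonslack bus, that has the following properties.

1) For some $\varepsilon>0$, the map $\mathbf x\mapsto(u_2,\dots,u_{n+1})/\varepsilon$ is a bijection from $\mathcal X$ onto $S$. Its inverse is a rational map without poles on $S$.
2) Suppose that all the conditions are equations whose gradients are linearly independent on $S$. Then, after an arbitrarily small change of the demands, $\mathcal X$ satisfies LICQ, is proximally smooth, and is diffeomorphic to the product of $S$ with a cube. ■

*Corollary 1:* Fix a rational $\delta\in(0,1/10]$, and consider stable microgrids with limits $1\pm\delta$ at every nonslack bus.

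1) Every compact semialgebraic set is homeomorphic to the feasible set of such a microgrid.
2) For rational data, deciding whether $\mathcal X\neq\varnothing$ is ∃ℝ-complete. In particular, it is not in NP unless NP $=$ ∃ℝ.
3) There are $c>0$ and such microgrids with arbitrarily large $N$, each datum having $O(\log N)$ bits, for which $\mathcal X$ is $r$-proximally smooth for some $r>0$, but only with $r\le2^{-2^{cN}}$. ■

Here, ∃ℝ is the class of problems that reduce in polynomial time to deciding whether a system of polynomial equations and inequalities with integer coefficients has a real solution. The step sizes prescribed in [1, Ths. 3 and 4] are smaller than $r$. By 3), they can be doubly exponentially small in the number of buses.

## V. Nonexistence of Variational Equilibria

Adding proximal smoothness as a hypothesis does not repair the existence results of [1].

*Theorem 3:* Let $0<\delta\le1/10$ and $0<\beta\le1$. There is a stable microgrid with limits $1\pm\delta$ at every nonslack bus, and with costs (3), such that:

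1) $\kappa_i=1$ at every nonslack bus except one, where $\kappa_i=1+\beta$;
2) $\mathcal X$ is nonempty, simply connected, and proximally smooth, and it satisfies LICQ;
3) $F$ is monotone and Lipschitz continuous;
4) the game has no vLGNE. ■

LICQ implies the constraint qualification assumed in [1], and each $f_i$ is convex in $\mathbf x_i$. The example therefore meets the hypotheses of both [1, Prop. 1] and [1, Th. 4].

*Remark 1:* The condition $\beta>0$ is necessary. If all nonslack users have the same $\kappa_i$, then $F$ is a gradient, and a minimizer of its potential over $\mathcal X$ is a vLGNE. For arbitrary coefficients, the game has the weighted potential

$$\eta_1e_1+\tfrac12E^2+\sum_{i\ne1}\big(\tfrac12e_i^2+\eta_ie_i/\kappa_i\big).$$

Hence a generalized Nash equilibrium exists whenever $\mathcal X\ne\varnothing$. What fails in Theorem 3 is the existence of one with common multipliers. ■

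## VI. Conclusion

For stable DC microgrids, proximal smoothness and existence of a vLGNE hold on every graph without a cycle of five or more lines. One longer cycle allows a disconnected feasible set, and unrestricted meshing allows every compact semialgebraic shape.

The cycle threshold is exact for connectedness and contractibility. We have not determined the exact class of graphs for proximal smoothness alone, or for existence alone. The networks in Theorems 2 and 3 are worst cases with carefully chosen data, and we make no claim about typical grids.

## Appendix A: Basic Facts

**(A1)** If $\mathcal X$ is $r$-proximally smooth, then its tangent cones are convex. At distance less than $r$, the projection is continuous and $\mathbf y-\operatorname{proj}(\mathbf y)\in N(\mathcal X,\operatorname{proj}(\mathbf y))$ [16, Th. 4.8].

**(A2)** A closed set $\mathcal X$ is $r$-proximally smooth if and only if

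$$\operatorname{dist}(\mathbf x'-\mathbf x,T(\mathcal X,\mathbf x))\le\|\mathbf x'-\mathbf x\|^2/(2r)\qquad\forall\mathbf x,\mathbf x'\in\mathcal X.$$

Smooth diffeomorphisms of the ambient space preserve proximal smoothness of compact sets [16, Ths. 4.18 and 4.19].

**(A3)** Every continuous self-map of a compact contractible neighborhood retract in $\mathbb R^d$ has a fixed point, by the Lefschetz theorem [17].

**(A4)** Suppose that two matrices of the same size have full column rank, and that corresponding maximal minors have the same signs. Then corresponding sets of rows have the same rank, and the two column spaces contain the same sign vectors [18, Ch. 3].

**(A5)** It is ∃ℝ-complete to decide whether a system of equations of the forms $y=1$, $y+y'=y''$, and $yy'=1$ has a solution with all variables in $[1/2,2]$ [12].

**(A6)** Every compact semialgebraic set is homeomorphic to a finite simplicial complex [19, Th. 9.2.1].

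## Appendix B: Proofs

*Proof of Lemma 1:* Let $\Gamma_i$ be the total conductance at a free bus $i$. The submatrix in Definition 2 is symmetric, with nonpositive off-diagonal entries. Its $i$th row sum is at least

$$\Gamma_i/3-2\delta\Gamma_i/(1-\delta)\ge\Gamma_i/9>0.$$

It is thus strictly diagonally dominant with positive diagonal, and hence positive definite. ■

*Proof of Lemma 2:* A *linking* is a family $L$ of vertex-disjoint directed paths that match $C\setminus R$ to $R\setminus C$ and have their interior vertices in $R\cap C$. Let $g(L)$ be the product of the conductances of its lines. Let $\operatorname{sgn}L$ be the sign of the induced bijection, and let $U_L$ be the set of unused vertices of $R\cap C$.

Each nonzero term in the Leibniz formula consists of a linking and a permutation of $U_L$. A path with $k$ lines contributes a factor $(-1)^k$ through its entries $-g_{ij}$. Its interior vertices contribute a factor $(-1)^{k-1}$ to the sign of the permutation. The number of paths is fixed, so

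$$\det A[R,C]=\pm\sum_L\operatorname{sgn}(L)\,g(L)\det A[U_L,U_L], \tag{6}$$

where the leading sign depends only on $R$ and $C$. Since $U_L\subseteq C$, stability makes each determinant on the right positive. If there is no linking, the minor vanishes identically. Assume from now on that there is one.

*Step 1 (Blocks).* Let $B$ be a block of $\mathcal G$, i.e., a bridge or a maximal 2-connected subgraph. We claim that if $B$ has at least five vertices, then two of them meet all its lines.

Such a block has a cycle of length at least four, hence one of length exactly four, say $abcd$. By 2-connectivity, every other vertex of $B$ lies on a path that joins two vertices of this cycle and is otherwise disjoint from it. As there is no longer cycle, that path has length two and joins opposite vertices. If both opposite pairs were joined in this way, there would be a cycle of length six. So we may assume that all vertices of $B$ other than $a$ and $c$ are adjacent to both. There are at least three such vertices, so a line between two of them would close a cycle of length five. This proves the claim.

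*Step 2 (Linkings in a block).* The lines of a linking that belong to $B$ form disjoint paths. These are parts of different paths of $L$, because a path cannot return to a block that it has left.

Their starting and ending vertices do not depend on $L$. Indeed, for $v\in B$, let $H_v$ be the component of $v$ after the lines of $B$ are deleted. The outdegree minus the indegree of $v$ within $B$ equals $|C\cap H_v|-|R\cap H_v|$.

Call $B$ *double* if it carries at least two paths. Then it carries exactly two, and the set of vertices that they use does not depend on $L$. This is clear if $B$ has four vertices. Otherwise, each path contains exactly one of the vertices $a,c$ from Step 1. Every other vertex of the path is an endpoint, since an interior vertex would have both $a$ and $c$ as its neighbors on the path.

*Step 3 (Factorization).* For a double block $B$, let $\mathcal P_B$ be the set of path pairs that occur in $B$ in some linking. Replacing the part of $L$ in $B$ by any member of $\mathcal P_B$ preserves all indegrees and outdegrees and creates no cycle. It therefore gives a linking with the same $U_L$.

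The bijection induced by $L$ depends only on how starts are paired with ends in the double blocks. Changing one of these pairings changes it by a transposition. Hence, for suitable signs $s_B(P)=\pm1$, (6) becomes

$$\det A[R,C]=\pm\prod_{B\text{ double}}\Big(\sum_{P\in\mathcal P_B}s_B(P)g(P)\Big)\sum_{L'}g(L')\det A[U_{L'},U_{L'}].$$

Here, $L'$ ranges over the restrictions of linkings to the remaining blocks, and $U_{L'}$ is the common unused set of the linkings that extend $L'$. The product does not depend on $V$, and the last sum is positive. ■

*Proof of Theorem 1:* Assume 1), and consider a stable microgrid with $\mathcal X\ne\varnothing$. We use the free voltages as coordinates. All constraints are then bounds on components of the quadratic map $\varphi(V)=(V,p(V))$. Let $M(V)$ be its Jacobian.

Each maximal minor of $M(V)$ equals a minor from Lemma 2, up to a fixed sign and a positive factor. Stability persists on a slightly larger box. On that box, by (A4), every set of rows of $M(V)$ has constant rank, and the sign vectors in the range of $M(V)$ do not depend on $V$.

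*Step 1 (Cones).* We use the constant rank argument of [20]. Let $v$ lie in the linearized cone at $V\in\mathcal V$, and let $I$ collect the active constraints with $\nabla\varphi_j(V)^\top v=0$. By the constant rank theorem, there is a curve with initial velocity $v$ on which $\varphi_I$ is constant. The other active constraints become strict along it. Thus $v$ is tangent, and the two cones coincide. The same follows for $\mathcal X$.

*Step 2 (Proximal smoothness).* Let $w\in N(\mathcal V,V)$ with $\|w\|\le1$. By the Farkas lemma and Carathéodory's theorem, $w$ is a nonnegative combination of linearly independent outward gradients of active constraints. An independent set of rows is independent throughout the compact box $\mathcal B$, so the coefficients are uniformly bounded.

Since $\varphi$ is quadratic, there is a constant $c_0>0$ such that

$$w^\top(V'-V)\le c_0\|V'-V\|^2\qquad\forall V'\in\mathcal V.$$

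The distance of a vector from a closed convex cone is its largest inner product with a vector of norm at most one in the polar cone. By (A2), $\mathcal V$ is therefore $r$-proximally smooth for some $r>0$. The set $\mathcal X$ is the image of $\mathcal V\times\{0\}$ under a polynomial diffeomorphism, so it is proximally smooth too.

*Step 3 (Contractibility).* Fix $V^*\in\mathcal V$, and let $V\in\mathcal V$ be different from $V^*$. As $\varphi$ is quadratic,

$$\varphi(V^*)-\varphi(V)=M\big((V+V^*)/2\big)(V^*-V).$$

Hence there is a vector $v$ such that $M(V)v$ has the same sign vector as $\varphi(V^*)-\varphi(V)$. Since $V^*$ is feasible, $v$ lies in the linearized cone at $V$. Moreover, $v$ has the same sign vector as $V^*-V$, so $v^\top(V^*-V)>0$. Consequently,

$$V^*-V\notin N(\mathcal V,V). \tag{7}$$

Choose $\gamma\in(0,1)$ with $\gamma\operatorname{diam}\mathcal V<r$. Put $y=V+\gamma(V^*-V)$ and $\Phi(V)=\operatorname{proj}_{\mathcal V}(y)$. The map $\Phi$ is continuous, and letting $\gamma$ decrease to zero gives a homotopy to the identity. Also,

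$$\|\Phi(V)-V^*\|\le\|\Phi(V)-y\|+\|y-V^*\|\le\|V-y\|+\|y-V^*\|=\|V-V^*\|.$$

Equality forces $\Phi(V)=V$, and then $V=V^*$ by (A1) and (7). By compactness, $\|\Phi^k(V)-V^*\|$ decreases to zero for each $V$, and Dini's theorem makes this convergence uniform.

For large $k$, the map $\Phi^k$ is thus homotopic to a constant through $\operatorname{proj}_{\mathcal V}((1-t)\Phi^k+tV^*)$. Hence $\mathcal V$ and $\mathcal X$ are contractible. This proves 2), which implies 3).

*Step 4 (Existence).* The projection makes $\mathcal X$ a neighborhood retract. For small $\gamma>0$, the map $\mathbf x\mapsto\operatorname{proj}_{\mathcal X}(\mathbf x-\gamma F(\mathbf x))$ has a fixed point by (A3). By (A1), that point is a vLGNE.

*Step 5 (Converse).* Suppose that $\mathcal G$ has a cycle $Z$ with $5+k$ lines, where $k\ge0$. Give five consecutive buses of $Z$ the data of buses $1,\dots,5$ in Example 1. The role of bus 1 goes to the slack bus if it lies on $Z$, and otherwise to a bus pinned at 1.

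Give the remaining $k+1$ lines of $Z$ conductance $k+1$. Give its remaining buses zero injection and limits $1\pm\delta$. This path acts as a single line of unit conductance. Make all buses outside $Z$ flexible and pin them at 1. Give every line outside $Z$ conductance $\tau$.

First let $\tau=0$. On the free buses, $A(V)$ is the grounded Laplacian of two paths plus a term $O(\delta)$. Fix $\delta$ so small that it is positive definite on $\mathcal B$. As in Example 1, there are feasible points with $u_3=\pm\sigma$ and none with $u_3=0$.

For small $\tau>0$, positive definiteness and the absence of feasible points with $u_3=0$ persist by compactness. The two feasible points persist by the implicit function theorem. Indeed, their inequalities are strict, and their equations determine $u_2$, then $u_5$, and then the voltages on the added path, with nonsingular Jacobian. We obtain a stable microgrid on $\mathcal G$ with disconnected feasible set, so 3) fails. ■

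*Proof of Theorem 2:*

*Step 1 (Arithmetic).* Let $\mu(t)=t/(1+t)$. A *program* is a list of variables that starts with the inputs $t_1,\dots,t_n$. Each later variable is either a linear combination of earlier ones or $\mu$ applied to an earlier one. The program ends with *tests*, which are affine equations or nonstrict affine inequalities in its variables.

For $|t|<1$,

$$t^2=\mu\Big(-\frac{\mu(t)+\mu(-t)}2\Big), \tag{8}$$

and products follow from $4tt'=(t+t')^2-(t-t')^2$. So there is a program that computes all nonconstant monomials of the polynomials $s_j$. Its variables are rational functions of the inputs that are regular at the origin and vanish there.

Choose $\varepsilon>0$ so small that all these variables have absolute value at most $\delta/20$ on $\varepsilon S$. The conditions on $s_j(t_1/\varepsilon,\dots,t_n/\varepsilon)$ are affine in the monomials, and we take them as the tests.

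*Step 2 (Linear relations).* Represent each variable by the deviation $u$ of a flexible bus, called a *register*. The inputs are buses $2,\dots,n+1$. Once all other lines have been placed, we join each nonslack bus to the slack bus by a line whose conductance is the sum of its other conductances. Lemma 1 then gives stability. We take $D_1$ so large that $e_1>0$ throughout $\mathcal B$.

To impose $\sum_j\lambda_ju_j\in I$, where $\lambda_j>0$ and $I$ is a point or a closed half-line, add a *checker* bus $c$. Join it to each bus $j$ with conductance $\lambda_j$. Join it also, with unit conductance, to two new *monitor* buses $m_\pm$ that have the fixed injections $\pm2\delta(1\pm\delta)$. Each monitor has a unit line to the slack bus, so its power balance reads

$$u_c=h_\pm(u_{m_\pm}),\qquad h_\pm(t)=2t\mp\frac{2\delta(1\pm\delta)}{1+t}. \tag{9}$$

Both functions have positive derivative on $[-\delta,\delta]$, and $h_+(\delta)=h_-(-\delta)=0$. The voltage limits of the monitors therefore force $u_c\le0$ and $u_c\ge0$. Hence $u_c=0$ and $u_{m_\pm}=\pm\delta$.

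The currents from the two monitors cancel, and the slack line of $c$ carries no current. Thus $p_c=-\sum_j\lambda_ju_j$, and the injection limits of $c$ impose the desired relation. If $I$ is a half-line, one of these limits is chosen to be inactive.

Give every register a *twin* register, and use a checker to force the sum of their deviations to be zero. Twins supply negative coefficients. We can thus impose all linear definitions and all tests.

*Step 3 (The nonlinear operation).* To impose $t'=\mu(t)$, add a register $a$ with its twin, and a *converter* bus $b$ with fixed injection $\delta/2$. Join $a$ to $b$ with unit conductance. Impose $u_b=t$ by a checker joined with unit conductances to $b$ and to the twin of $t$. The slack line of $b$ then has conductance 2, so the balance at $b$ is $(1+t)(4t-u_a)=\delta/2$. Equivalently,

$$u_a=4t-\frac\delta2+\frac\delta2\,\mu(t). \tag{10}$$

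One more checker imposes $u_a=4t-\delta/2+(\delta/2)t'$, which gives $t'=\mu(t)$. If $|t|\le\delta/20$, then (10) gives $|u_a|<\delta$.

*Step 4 (Proof of 1).* In every feasible profile, the registers carry a run of the program that passes all tests. Since all values are at most $\delta<1$ in absolute value, (8) applies, and the inputs lie in $\varepsilon S$. Conversely, inputs in $\varepsilon S$ determine all voltages as rational functions without poles, and these voltages satisfy all constraints by the choice of $\varepsilon$. The generation levels are polynomials in the voltages. This proves 1).

*Step 5 (Proof of 2).* All checkers now have fixed injections. Let $\Psi(V)$ list the injections of all converters, checkers, and monitors, together with the deviations $u_c$ of all checkers. Near $\mathcal V$, the set $\mathcal V$ is a fiber of $\Psi$.

Order the equations of this fiber as follows: first $u_c=0$, then the monitor equations, then the program, and finally the tests. Each equation other than a test determines one new voltage from earlier ones, with nonzero derivative. The tests have independent gradients in the inputs. Hence $\Psi$ is a submersion along $\mathcal V$.

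Replace the monitor injections by $\pm(2\delta-\rho)(1\pm\delta)$, with $\rho>0$ small. As in (9), the limits $u_{m_+}\le\delta$ and $u_{m_-}\ge-\delta$ now mean exactly $|u_c|\le\rho$. All other inequalities are strict on $\mathcal V$.

By compactness, the new set $\mathcal V_\rho$ lies in any prescribed neighborhood of $\mathcal V$ when $\rho$ is small. Within such a neighborhood, it is the preimage under $\Psi$ of a small cube, in which the injections are fixed and each $u_c$ ranges over $[-\rho,\rho]$. A submersion is a product near a compact fiber. Thus $\mathcal V_\rho$ is diffeomorphic to the product of $S$ with this cube, and the fibers in it are $C^1$-close to $\mathcal V$.

At most one monitor of each checker is at a voltage limit. Modulo the gradient of that monitor's equation, the gradient of its limit is a nonzero multiple of $\nabla u_c$. Since $\Psi$ is a submersion, LICQ holds. By compactness, the active gradients are uniformly independent. Steps 1 and 2 of the proof of Theorem 1 then give proximal smoothness. ■

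*Proof of Corollary 1:* For 1), use (A6). A simplicial complex is realized by the conditions $y\ge0$, $\sum_iy_i=1$, and $\prod_{i\in J}y_i=0$ for every nonface $J$. Theorem 2 applies to this set.

For 2), membership in ∃ℝ follows from (1) and (2). For hardness, apply the construction to a system as in (A5). All polynomials have degree at most two, and all variables lie in $[1/2,2]$. So $\varepsilon$ can be a rational constant that depends only on $\delta$. The network has linear size, and its rational data can be computed in polynomial time.

For 3), take $S$ defined by

$$y_0=1/2,\qquad y_j=y_{j-1}^2\quad(1\le j\le k),\qquad w^2=y_k^2.$$

It consists of two points, with $w=\pm2^{-2^k}$. Again $\varepsilon$ is a constant, and $N=O(k)$. Each variable is used a bounded number of times, so all data other than $D_1$ can be taken from a fixed finite set, and $D_1$ can be an integer of size $O(N)$.

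Only a bounded number of voltages depend on $w$, each with a bounded Lipschitz constant. The two points of $\mathcal X$ are therefore at distance $O(2^{-2^k})$. A two-point set is $r$-proximally smooth exactly when $r$ is at most half that distance. ■

*Proof of Theorem 3:* We build a network whose feasible set is a 3-sphere on which the differential form $F^\top d\mathbf x$ has no zero.

*Step 1 (A form without zeros).* Let $S=\{y\in\mathbb R^4:\|y\|^2=1\}$, and put

$$q_b=y_1+y_3,\qquad q_c=y_2+y_4,\qquad \Xi=\lambda(y_1^2+y_2^2)-\tfrac12(y_1y_2+y_3y_4).$$

Consider the form $\alpha=q_b\,dq_c+d\Xi$ on $S$. Its value on the tangent vector $(-y_2,y_1,-y_4,y_3)$ is $\tfrac12+2y_1y_3$, for every $\lambda$. So it has no zero where $y_1y_3>-1/8$.

On the compact set where $y_1y_3\le-1/8$, both $(y_1,y_2)$ and $(y_3,y_4)$ are nonzero. The differential of $y_1^2+y_2^2$ on $S$ does not vanish there. Fix $\lambda$ so large that $\alpha$ has no zero on $S$.

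*Step 2 (Prices).* Three buses $a,b,c$ will have injections close to $q_a,q_b,q_c$. Set $\kappa_c=1+\beta$ and $\eta_a=\Lambda$. All other $\eta_i$, and all other $\kappa_i$ with $i\ne1$, equal 1. Define

$$W=q_b^2+q_bq_c+(1+\beta)q_c^2+2q_b+2(1+\beta)q_c,\qquad q_a=\frac{\beta\,\Xi-W}{\Lambda},$$

and

$$\alpha_\Lambda=\sum_{j\in\{a,b,c\}}\big[\kappa_j(q_a+q_b+q_c+q_j+2)+\eta_j-1\big]\,dq_j. \tag{11}$$

As $\Lambda\to\infty$, the term $j=a$ tends uniformly to $\beta\,d\Xi-dW$. The other two terms tend to

$$(2q_b+q_c+2)\,dq_b+(1+\beta)(q_b+2q_c+2)\,dq_c=dW+\beta q_b\,dq_c .$$

Hence $\alpha_\Lambda\to\beta\alpha$. Fix $\Lambda$ so large that $\alpha_\Lambda$ has no zero and $|q_a|\le1$ on $S$. Under the sign convention of [1], a constant is added to $q_a+q_b+q_c$ in (11), and this only adds linear terms to $W$.

*Step 3 (The network).* Apply the construction of Theorem 2 to $S$, with the program extended by three registers $a,b,c$ whose deviations are $q_j(y)/K$. These are linear combinations of nonconstant monomials, and they are at most $\delta/20$ in absolute value on $S$ when $K$ is large.

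Multiply all conductances, demands, and generation limits by a small $\tau>0$. This leaves $\mathcal V$ unchanged. Then raise the conductances of the slack lines of $a,b,c$ to $K$. Give these three buses $D_j=2$ and $0\le e_j\le4$, and take $D_1$ large enough that $e_1>0$ on $\mathcal B$. Lemma 1 still gives stability.

As functions on $S$, in the $C^1$ norm and for fixed $K$, we have

$$p_j=q_j+q_j^2/K+O(\tau)\quad(j=a,b,c),\qquad p_1=-q_a-q_b-q_c+O(\tau).$$

At every other bus, $p_i$, $e_i$, and $D_i$ are $O(\tau)$. Since $|q_j|\le\sqrt2$, the new generation limits are inactive on $\mathcal V$ for large $K$ and small $\tau$. So $\mathcal V$ is again unchanged.

Substituting into

$$F^\top d\mathbf x=de_1+\sum_{i\ne1}\big(\kappa_i(E+e_i)+\eta_i\big)\,de_i$$

shows that this form tends uniformly to $\alpha_\Lambda$ as $\tau\to0$ and then $K\to\infty$. Fix $K$, and then $\tau$, so that it has no zero on $S$.

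*Step 4 (Conclusion).* Apply Step 5 of the proof of Theorem 2. It remains valid, because the scaling only multiplies the injections in $\Psi$ by $\tau$, and the slack lines of registers do not enter $\Psi$. The resulting set $\mathcal X$ satisfies LICQ and is proximally smooth. It is diffeomorphic to the product of $S$ with a cube, so it is simply connected.

For small $\rho$, every point of $\mathcal X$ lies on a 3-sphere in $\mathcal X$ on which $F^\top d\mathbf x$ has no zero. Some tangent vector $\mathbf v$ of that sphere thus satisfies $F(\mathbf x)^\top\mathbf v<0$, and the point is not a vLGNE.

Finally, $F$ is affine and hence Lipschitz continuous. For two profiles, let $z_i$ be the difference of their generation levels at bus $i\ne1$, and let $s=\sum_{i\neq1}z_i$. Then

$$(F(\mathbf x)-F(\mathbf x'))^\top(\mathbf x-\mathbf x')=\|z\|^2+s^2+\beta z_c(z_c+s)\ge0,$$

because $\beta|z_cs|\le(z_c^2+s^2)/2$. So $F$ is monotone. ■
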